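# Optimal Roll Error Bounds for Locally Stable Non-Adaptive Control of Out-of-View RCM Kinematic Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first four joints of a Remote Center of Motion (RCM) surgical manipulator are hidden from the endoscope, so errors in their readings enter the visual control loop. Joglekar, Liu, Richter and Yip gave a resolved-rate controller for these joints with a roll error bound of 75°. We ask how large the bound can be if the controller is free to change. We assume constant reading errors, require local exponential stability, and allow every smooth, time-invariant, finite-dimensional controller with a single rest state. With their measurement, the optimal bound is an explicit function of the pitch and insertion limits. It is about 172.7° for a pitch limit of 53° and an insertion ratio of at least 1.29. With the full pose error it is 180°, and constant gains approach it. Neither supremum is attained. For sampled control under roll errors up to τ, the worst-case convergence factor is at least sin(τ/2), and this is achieved when the pitch and insertion readings are correct.

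## I. INTRODUCTION

Autonomous surgical subtasks need accurate tool control despite the unreliable joint readings of cable-driven robots. Visual tracking recovers the pose of the tool, but it does not correct the yaw, pitch, insertion and roll readings individually [2]. The controller therefore sees where the tool is but misjudges which way each motor will move it.

Joglekar et al. [1] identified the roll error as the decisive one. Under two simplifying assumptions, they derived a 75° bound on it for a resolved-rate law on the da Vinci Research Kit (dVRK), leaving the other three errors free within the joint limits. This raises a question that the analysis of one law cannot settle: how much of the bound belongs to the controller, and how much to the mechanism? One might expect a barrier at 90°, where a commanded correction stops pointing toward the goal.

The true barrier is much further out. For constant errors, local exponential stability, and the smooth non-adaptive controllers defined in Section III-B, we contribute:

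- The exact optimal roll error bound for the measurement used in [1], with an impossibility proof covering controllers of every finite order and a matching linear design;
- A constant-gain law that passes 90° by coupling pitch with roll, and reaches every bound below 180° when the tilt of the shaft is fed back;
- A lower bound on the sampled convergence factor, which is exact when the pitch and insertion readings are correct.

## II. RELATED WORKS

Stability proofs for visual servoing under model error usually require the true Jacobian times the estimated inverse to be positive definite [3]. The proof in [1] is of this kind, and the test fails at a rotation of 90°. Online Jacobian estimation [4] avoids it by learning from motion. More generally, Shakouri et al. [5] show that compact sets of stabilizable discrete-time systems admit nonlinear dynamic stabilizers, although some admit no static or linear dynamic one. We determine how far the RCM chain can be controlled without retaining an estimate.

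Optimal gain and phase margins of scalar plants are classical [6], [7]. In particular, the phase margin of an integrator can be brought arbitrarily close to 180°. Wu et al. [8] use margin theory to obtain optimal convergence rates. Our problem differs because two unequal gains are unknown along with the rotation, and the controller may mix all four joints. Multivariable controllers can beat the scalar margin, as Section VI illustrates, so our impossibility results need their own proofs.

Tests on the positive real axis are standard necessary conditions in integral control [9] and simultaneous stabilization, but are generally insufficient [10]. Here such a test turns out to be exact. Our designs use the time-scale separation of Fisher and Fuller [11], and our sampled law is an "optimistic" update in the style of Popov [12]. Applying the Schwarz lemma to symmetric functions of two roots is an idea from the theory of the symmetrized bidisc [13].

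## III. BACKGROUND

### A. The Out-of-View Chain

Let $q=(q_1,\dots,q_4)$ be the true yaw, pitch, insertion and roll, with readings $\tilde q=q-e$. The camera provides the pose error $(p,w)\in\mathbb R^3\times\mathbb R^3$ in the frame of link 4, with $p$ linear and $w$ angular. The controller of [1] uses the *linear+roll error* $v=(p_1,p_2,p_3,w_3)$.

Write $R_\theta$ for planar rotation by $\theta$, and $\oplus$ for the block diagonal sum. We remove the roll reading from $v$ by setting
$$y=(R_{\tilde q_4+\pi/2}\oplus I_2)\,v .$$
The body Jacobian in [1, Eq. (4)] gives the following linearization at a stationary goal, where $\theta=-e_4$ and the coefficients are evaluated at the goal:
$$\dot y_{1:2}=R_\theta\begin{bmatrix}q_3\cos q_2&0\\0&q_3\end{bmatrix}\dot q_{1:2},\qquad \dot y_3=\dot q_3,\qquad \dot y_4=\dot q_4+\dot q_1\sin q_2 .\tag{1}$$
We keep the term $\dot q_1\sin q_2$, which [1] neglects.

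The same Jacobian gives $(w_2,-w_1)=(p_1,p_2)/q_3$ to first order. A controller with the full pose error can therefore use $(w_2,-w_1)$ in place of $(p_1,p_2)$. We call this *tilt feedback*. Its linearization is (1) with $q_3$ replaced by 1.

### B. Fixed Controllers

We make three assumptions.

- **Assumption 1:** The error $e$ is constant. Visual measurements and commanded velocities are exact.
- **Assumption 2:** At the goal, both $q$ and $\tilde q$ have pitch in $[-\varphi,\varphi]$ and insertion in $[d_-,d_+]$, where $0\le\varphi<\pi/2$ and $0<d_-\le d_+$. Otherwise $e_{1:3}$ is arbitrary. Yaw and roll are unrestricted, and hard stops are not modeled.
- **Assumption 3:** The controller is *fixed*, meaning that
$$\dot q=G(\xi,\tilde q,v),\qquad \dot\xi=F(\xi,\tilde q,v),\qquad \xi\in\mathbb R^\ell,\quad \ell\ge0,\tag{2}$$
where $F$ and $G$ are $C^1$ and vanish whenever $\xi=0$ and $v=0$. A *full-pose* fixed controller receives $(p,w)$ instead of $v$.

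This class contains the law of [1], all linear time-invariant compensators, and their smoothly gain-scheduled versions. It excludes time-varying laws and adaptive laws that keep an estimate of $e$ at rest.

A controller *tolerates* $\tau\in(0,\pi]$ if the equilibrium $(q,\xi)=(q^{\rm goal},0)$ is locally exponentially stable for every goal and error allowed above with $|e_4|\le\tau$. This is equivalent to each linearization being Hurwitz [14, Cor. 4.3].

Suppose a memoryless law computes $\dot q_{1:2}$ from $\tilde q$ and $y_{1:2}$ alone, as in [1]. Its lateral closed-loop matrices at $\theta=\pm90^\circ$ are negatives of each other, so it cannot tolerate 90°. We must give up this structure to go further.

## IV. METHODS

### A. The Optimal Bound

Define
$$\eta=\tfrac14\ln\sec\varphi,\qquad \gamma=\tfrac12\ln(d_+/d_-),\qquad \zeta=\max(\eta-\gamma,0),$$
$$\boxed{\ \tau^*=\frac\pi2+\arcsin\frac{\cosh\zeta}{\cosh\eta}\ }\tag{3}$$

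**Theorem 1.** *Under Assumptions 1–3, some fixed controller using the linear+roll error tolerates $\tau$ if and only if $\tau<\tau^*$.*

If either the pitch or the insertion is confined to a single value, then $\tau^*=180^\circ$. Only their combined uncertainty lowers the bound. Once $\gamma\ge\eta$, widening the insertion range costs nothing more.

The matching controller adds fading memories of recent motion to the visual error. Put $d_0=\sqrt{d_-d_+}$, $W_0=\operatorname{diag}(d_0\sqrt{\cos\varphi},\,d_0)$ and $u=W_0\dot q_{1:2}$. For any $\alpha>0$, set $\dot q_{3:4}=-\alpha y_{3:4}$ and
$$u_i=-\omega_{\ell+i}\Big(y_i+\sum_{j:\,i_j=i}\delta_j\xi_j\Big),\qquad \dot\xi_j=-\omega_j\xi_j+u_{i_j},\qquad \omega_j=\alpha\Omega^j .\tag{4}$$
Here $i\in\{1,2\}$, and each state $\xi_j$, $1\le j\le\ell$, is assigned a channel $i_j\in\{1,2\}$ and a weight $\delta_j>0$. Appendix B proves impossibility, and Appendix C chooses these parameters and $\Omega$.

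### B. Constant-Gain Control

The roll joint can play the role of one memory state, since turning it does not move the end of the shaft. Consider
$$\dot q_1=-\alpha\frac{y_1}{d_0},\qquad \dot q_2=-\frac\alpha\varepsilon\Big(\frac{y_2}{d_0}+\frac{y_4}{\lambda}\Big),\qquad \dot q_3=-\alpha y_3,\qquad \dot q_4=\lambda\dot q_2-\alpha\varepsilon y_4 .\tag{5}$$
With tilt feedback we take $d_0=1$. The only reading used is $\tilde q_4$, through the definition of $y$.

**Theorem 2.** *Under Assumptions 1–3:*

*(a) With the linear+roll error, for each $\tau<\pi/2+\arcsin\sqrt{d_-/d_+}$ there are $\lambda,\varepsilon>0$ for which (5) tolerates $\tau$.*

*(b) With tilt feedback, (5) tolerates any given $\tau\in[\pi/2,\pi)$ provided that $\lambda,\varepsilon>0$ satisfy*
$$\lambda\ge2\tan\varphi\,\tan(\tau/2),\qquad \varepsilon\le\tfrac14(1+\cos\tau)\cos\varphi .$$

*(c) No full-pose fixed controller tolerates $\pi$.*

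These local guarantees are uniform, so they also cover slow motion across the workspace.

**Corollary.** *Fix a controller (4) or (5) that tolerates $\tau$. There are $C,V_0>0$ with the following property. Let $|e_4|\le\tau$, and let the goal follow a piecewise $C^1$ joint path within the limits, with speed at most $V\le V_0$. If the robot starts on the path with any internal states zero, its joint error stays below $CV$. The error decays exponentially once the goal stops.*

### C. Sampled Control

A *sampled* fixed controller uses the right sides of (2) as increments per camera frame. Its *convergence factor* is the spectral radius of the linearized closed loop.

**Theorem 3.** *Let $0<\tau<\pi$, under Assumptions 1–3. Every sampled fixed controller, with either measurement, has worst-case convergence factor at least $\sin(\tau/2)$ over $|e_4|\le\tau$. This holds even if $e_{1:3}=0$. When $e_2=e_3=0$, the bound is attained by $\Delta q_{3:4}=-y_{3:4}$ together with*
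$$\Delta q_{1:2}(t)=-\operatorname{diag}(\tilde q_3\cos\tilde q_2,\ \tilde q_3)^{-1}\big(y_{1:2}(t)-\sin^2(\tau/2)\,y_{1:2}(t-1)\big).\tag{6}$$

## V. RESULTS FOR THE dVRK

We take $\varphi=53^\circ$, the largest pitch error tested in [1]. With this limit, the positivity test of [1] gives $\arcsin(\operatorname{sech}2\eta)\approx75.6^\circ$, in agreement with their bound. Here $\eta\approx0.127$, and $\gamma\ge\eta$ whenever $d_+/d_-\ge1.29$.

| Controller | Measurement | Roll bound |
|---|---|---|
| Resolved-rate law, as proved in [1] | linear+roll | 75° |
| Law (5), for $d_+/d_-=4$ | linear+roll | any $\tau<120^\circ$ |
| Law (4), optimal | linear+roll | any $\tau<\tau^*\approx172.7^\circ$ |
| Law (5), optimal | full pose | any $\tau<180^\circ$ |

For example, tilt feedback with $\lambda=4.6$ and $\varepsilon=0.075$ tolerates 120° for all allowed pitch and insertion errors.

Theorem 3 also matters inside the original 75° range. With $e_2=e_3=0$, the sampled law of [1] has lateral eigenvalues $1-\alpha e^{\pm i\theta}$. Its best worst-case factor is therefore $\sin\tau$. At 75° this is 0.966, against 0.609 for (6). Asymptotically, a tenfold error reduction takes about 66 frames for the former and fewer than 5 for the latter.

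## VI. DISCUSSION & CONCLUSION

We have determined the largest roll error that fixed control of the out-of-view chain can tolerate. The failure at 180° has a topological explanation. For invertible $K$, the loop $\theta\mapsto-(R_\theta\oplus I)K$ cannot be contracted through invertible matrices. The Hurwitz matrices are star-shaped about $-I$, so they cannot contain this loop.

Two full turns can be contracted, as in Dirac's belt trick, and the obstruction then disappears. Consider two planar integrators $\dot y_j=e^{i\theta}u_j$ with the same unknown angle. The real-linear controller
$$u_1=\bar y_2,\qquad \bar u_2=\xi-2y_1,\qquad \dot\xi=y_1-\xi$$
gives the stable polynomial $s^3+s^2+2s+1$ for every $\theta$. Scalar phase margins therefore do not bound multivariable controllers in general.

Our guarantees are local, apart from slow tracking, whereas [1] states a global conclusion under its simplifications. We treat only the out-of-view chain and report no experiments. Near the optimal bounds, our gains span widely separated time scales, so noise and delay would limit them in practice. We have not determined the best memoryless bound for the linear+roll error, or the best convergence factor when pitch and insertion are unknown.

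## APPENDIX

### A. A Determinant Identity

For a real $N\times N$ matrix $K$ with $N\ge4$ and a $2\times2$ matrix $B$, let
$$\chi(s,B)=\det\big(sI+(B\oplus I)K\big).$$

**Claim:** There are real polynomials $\kappa_0,\kappa_2$ and a $2\times2$ real polynomial matrix $L$ such that
$$\chi(s,B)=\kappa_0(s)+\kappa_2(s)\det B+\operatorname{tr}(L(s)B),\qquad \det L=\kappa_0\kappa_2 .\tag{7}$$
If $\det K>0$, then $\kappa_0(s_*)=\kappa_2(s_*)$ for some $s_*>0$.

**Proof:** Fix a real $s$. The first two rows of the matrix are $sE+BK_1$, where $E=[I_2\ \ 0]$ and $K_1=EK$. The remaining rows $Z$ do not depend on $B$.

There is an $N\times2$ matrix $Y$ with $\det\begin{bmatrix}X\\Z\end{bmatrix}=\det(XY)$ for every $2\times N$ matrix $X$. If $Z$ has full rank, take a suitably scaled basis of its kernel. Otherwise take $Y=0$. With $U=sEY$ and $U'=K_1Y$,
$$\chi=\det(U+BU')=\det U+\det U'\det B+\operatorname{tr}\big(U'\operatorname{adj}(U)B\big).$$
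This is (7). The coefficients are polynomial in $s$ because $\chi$ is.

The polynomial $\kappa_0=\det\begin{bmatrix}sE\\Z\end{bmatrix}$ is monic of degree $N$ and vanishes at 0. The polynomial $\kappa_2=\det\begin{bmatrix}K_1\\Z\end{bmatrix}$ has degree at most $N-2$ and equals $\det K$ at 0. So $\kappa_0-\kappa_2$ changes sign on $(0,\infty)$. ∎

We also use two facts about a real $2\times2$ matrix $X$, with $\|\cdot\|$ the Frobenius norm. First, $\|X\|^2\ge2\det X$. Second, $\operatorname{tr}(XR_\theta)$ is a sinusoid in $\theta$ with squared amplitude
$$(X_{11}+X_{22})^2+(X_{12}-X_{21})^2=\|X\|^2+2\det X.\tag{8}$$

Finally, in terms of $u=W_0\dot q_{1:2}$, the lateral part of (1) is $\dot y_{1:2}=Bu$, where
$$B=e^\mu R_\theta D_\nu,\qquad D_\nu=\operatorname{diag}(e^\nu,e^{-\nu}).\tag{9}$$
Here $e^{2\nu}=\cos q_2/\sqrt{\cos\varphi}$ and $e^{\mu-\nu}=q_3/d_0$. The allowed goals fill exactly the parallelogram
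$$\Pi=\{(\mu,\nu):|\nu|\le\eta,\ |\mu-\nu|\le\gamma\}.$$

### B. Proof of Impossibility

**Claim:** No fixed controller tolerates $\tau^*$, and Theorem 2(c) holds.

**Proof:** Suppose a controller tolerates $\tau^*$. Fix the reading $\tilde q$ at the goal, and vary the true goal and $e$ together. Since $F$ and $G$ vanish at rest for every reading, their derivatives in $\tilde q$ vanish there. To first order, $(\dot q,\dot\xi)=-K(y,\xi)$, with the same $K$ for all these problems.

Let $M$ be the $4\times4$ matrix in (1). Stability implies
$$\det\big(sI+(M\oplus I)K\big)>0\qquad(s\ge0).$$
The entry $\sin q_2$ of $M$ affects only the fourth row, so the determinant is affine in it. The other entries are even in $q_2$. Averaging over the goals with pitch $q_2$ and $-q_2$ removes this entry and preserves positivity. After absorbing $W_0$ into the first two rows of $K$, we obtain
$$\chi(s,e^\mu R_\theta D_\nu)>0\qquad\big(s\ge0,\ (\mu,\nu)\in\Pi,\ |\theta|\le\tau^*\big).\tag{10}$$

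At $s=0$ this gives $\det K>0$. Take $s_*$ from Appendix A, and put $\kappa=\kappa_0(s_*)=\kappa_2(s_*)$. Adding (10) at $s_*$ for $\theta=\pm\pi/2$ shows that $\kappa>0$. Thus $L'=L(s_*)/\kappa$ has determinant 1, and (10) becomes
$$2\cosh\mu+\operatorname{tr}(D_\nu L'R_\theta)>0.\tag{11}$$

By (8), the squared amplitudes of the trace for $\nu=\eta$ and $\nu=-\eta$ add up to
$$2\cosh(2\eta)\|L'\|^2+4\ \ge\ 4\cosh(2\eta)+4=8\cosh^2\eta .$$
For one of the two signs, the amplitude is therefore at least $2\cosh\eta$. Both points $\pm(\zeta,\eta)$ lie in $\Pi$, and we choose the one with that sign. Then (11) fails on a closed arc of angles whose half-width is at least
$$\arccos(\cosh\zeta/\cosh\eta)=\pi-\tau^*.$$
Every such arc meets $[-\tau^*,\tau^*]$, a contradiction.

For a full-pose controller, restrict attention to goals of one depth $q_3$. To first order, $(p,w)$ is then a fixed linear function of $v$. The argument applies with $\gamma=0$, for which $\tau^*=\pi$. ∎

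### C. Proof of Achievability

**Claim:** For each $\tau<\tau^*$, some controller (4) tolerates $\tau$.

**Proof:** We may assume $\tau>\pi/2$. Set $\beta=-\cos\tau$, so that $0<\beta<\cosh\zeta/\cosh\eta\le1$. Call the matrix (9) *admissible* if $(\mu,\nu)\in\Pi$ and $|\theta|\le\tau$. Define
$$\Delta_B(a,b)=\det(B+\operatorname{diag}(a,b))=e^{2\mu}+ab+\cos\theta\,(ae^{\mu-\nu}+be^{\mu+\nu}).$$
Let $\mathcal O$ be the set of $(a,b)$ at which $\Delta_B>0$ for every admissible $B$. By compactness $\mathcal O$ is open, and it contains $(0,0)$.

*Step 1: a monotone curve in $\mathcal O$.* For $a=e^{m+n}$ and $b=e^{m-n}$,
$$\Delta_B=2e^{m+\mu}\big[\cosh(m-\mu)+\cos\theta\cosh(n-\nu)\big].$$
Let $\psi(x)=\operatorname{arccosh}(\beta^{-1}\cosh x)$. Then $(a,b)\in\mathcal O$ whenever $n_-(m)<n<n_+(m)$, where
$$n_-(m)=\max_\Pi[\nu-\psi(m-\mu)],\qquad n_+(m)=\min_\Pi[\nu+\psi(m-\mu)].$$
The function $\psi$ is positive and even, and $\psi(\zeta)>\eta$. It is convex and 1-Lipschitz, because
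$$\psi'(x)=\frac{\sinh x}{\sqrt{\sinh^2x+1-\beta^2}}.$$

To show $n_-<n_+$, take $(\mu,\nu),(\mu',\nu')\in\Pi$ and put $t=(\nu'-\nu)/2\le\eta$. Since $(\mu'-\mu)/2\ge t-\gamma$,
$$\tfrac12\big[\psi(m-\mu)+\psi(m-\mu')\big]\ \ge\ \psi\Big(\frac{\mu'-\mu}2\Big)\ \ge\ \psi\big(\max(t-\gamma,0)\big)\ \ge\ \psi(\zeta)-(\eta-t)\ >\ t .$$
This says $\nu'-\psi(m-\mu')<\nu+\psi(m-\mu)$, as required.

Choose $n(m)=\frac12(n_-(m)+n_+(m))$. This function is 1-Lipschitz. It is bounded because $n_\pm(m)=\pm\psi(m)+O(1)$. Hence $a$ and $b$ are nondecreasing in $m$, and both run from 0 to $\infty$ along a curve in $\mathcal O$.

*Step 2: a staircase.* Stop the curve at a point with $b>e^\gamma$. Together with the origin, the resulting arc is compact in $\mathcal O$. A sufficiently fine staircase along it has corners
$$(a_0,b_0)=(0,0),\ (a_1,b_1),\ \dots,\ (a_\ell,b_\ell)\in\mathcal O,\qquad b_\ell>e^\gamma,$$
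where step $j$ increases one coordinate $i_j$ by some $\delta_j>0$. Use these data in (4).

*Step 3: the poles.* The insertion and roll loops contribute two eigenvalues $-\alpha$. Put $x_j=s/\omega_j$. Eliminating $y_{1:2}$ and $\xi$ shows that the remaining characteristic polynomial is a positive multiple of
$$\prod_{j\le\ell}(1+x_j)\cdot\Delta_B\Big(x_{\ell+1}+\sum_{i_j=1}\frac{\delta_jx_j}{1+x_j},\ \ x_{\ell+2}+\sum_{i_j=2}\frac{\delta_jx_j}{1+x_j}\Big).$$
As $\Delta_B$ is affine in each argument, this is a polynomial that is affine in each $x_j$. Its coefficients are independent of $\Omega$ and uniformly bounded over admissible $B$. The coefficient $c_j$ of $x_1\cdots x_j$ is
$$c_j=\Delta_B(a_j,b_j)\quad(0\le j\le\ell),\qquad c_{\ell+1}=b_\ell+e^{\mu-\nu}\cos\theta,\qquad c_{\ell+2}=1 .$$
All these numbers have a positive lower bound over admissible $B$.

Now substitute $x_j=(s/\alpha)\Omega^{-j}$. Among subsets of size $j$, the set $\{1,\dots,j\}$ alone has the smallest sum. So the coefficient of $(s/\alpha)^j$ is
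$$P_j=\Omega^{-j(j+1)/2}\big(c_j+O(\Omega^{-1})\big),$$
uniformly in $B$. For large $\Omega$, all $P_j$ are positive, and every ratio $P_j^2/(P_{j-1}P_{j+1})$ is at least a positive constant times $\Omega$.

Kurtz's theorem [15] states that a polynomial with positive coefficients satisfying $P_j^2>4P_{j-1}P_{j+1}$ at every interior index has only real roots. Those roots are necessarily negative. Thus one large $\Omega$ works for all admissible $B$. ∎

### D. Proof of Constant-Gain Stability and Tracking

**Claim:** Theorem 2(a), Theorem 2(b) and the Corollary hold.

**Proof:** Scale time so that $\alpha=1$, and assume $\tau\ge\pi/2$. The insertion loop is decoupled and stable. Write $g=q_3/d_0$, or $g=1$ for tilt feedback. Put $\rho=\cos q_2$, $\sigma=\sin q_2$, $c=\cos\theta$ and $S=\sin\theta$. In the coordinates $(y_1/d_0,\,y_2/d_0,\,y_4/\lambda)$, the closed-loop matrix is
$$-\begin{bmatrix}g\rho c&-gS/\varepsilon&-gS/\varepsilon\\ g\rho S&gc/\varepsilon&gc/\varepsilon\\ \sigma/\lambda&1/\varepsilon&1/\varepsilon+\varepsilon\end{bmatrix}.$$
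Its characteristic polynomial is $s^3+P_2s^2+P_1s+g^2\rho$, where
$$P_2=\frac{1+gc}\varepsilon+g\rho c+\varepsilon,\qquad P_1=g\Big[\frac{\rho(g+c)+S\sigma/\lambda}\varepsilon+c+\rho c\varepsilon\Big].$$
It is Hurwitz if $P_1,P_2>0$ and $P_1P_2>g^2\rho$.

In (a), we have $e^{-\gamma}\le g\le e^\gamma$ and $c\ge\cos\tau>-e^{-\gamma}$. Hence $1+gc$ and $\rho(g+c)$ are uniformly positive. Fix $\lambda$ so large that $\rho(g+c)+S\sigma/\lambda$ is uniformly positive too. Then $P_1,P_2\to\infty$ uniformly as $\varepsilon\to0$, which proves (a).

In (b), we have $|S|\le(1+c)\tan(\tau/2)$ and $|\sigma|\le\rho\tan\varphi$. Therefore $|S\sigma|/\lambda\le\rho(1+c)/2$. The bound on $\varepsilon$ gives $P_2\ge4-1=3$ and $P_1\ge2-1-\frac14=\frac34$. So $P_1P_2>1\ge\rho$.

For the Corollary we use the standard argument for slowly varying systems [14, Sec. 9.6]. With $x=(q-q^{\rm goal},\xi)$,
$$\dot x=Ax+O(|x|^2)-(\dot q^{\rm goal},0).$$
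The remainder is uniform, since the dynamics are smooth and periodic in yaw and roll. The Hurwitz matrix $A$ depends smoothly on $(q_2^{\rm goal},q_3^{\rm goal},\theta)$, which ranges over a compact set. The solution of $A^\top X+XA=-I$ is thus uniformly positive definite, bounded, and has bounded derivatives. Consequently
$$\frac d{dt}x^\top Xx\le-|x|^2+C_1\big(|x|^3+V|x|^2+V|x|\big).$$
For small $|x|$ and $V$, the right side is at most $-\frac12|x|^2+C_1V|x|$. Starting from $x=0$, this gives $|x|\le CV$. Setting $V=0$ after the goal stops gives exponential decay. ∎

### E. Proof of the Optimal Convergence Factor

**Claim:** Theorem 3 holds.

**Proof:** Fix the reading at the goal, take $e_{1:3}=0$, and vary $\theta$. Absorbing the constant factors of (1) into $K$, the linearized closed loop is $I-(R_\theta\oplus I)K$. Its characteristic polynomial is $\chi(z-1,R_\theta)$.

Suppose all its roots lie in $|z|\le r$ for $|\theta|\le\tau$, where $0<r<1$. It suffices to show $r\ge\sin(\tau/2)$. Evaluating at $z=1$ gives $\det K>0$. By (7),
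$$\chi(z-1,R_\theta)=P(z)+l_1(z)\cos\theta+l_2(z)\sin\theta$$
for real polynomials $P,l_1,l_2$. Put $x=\tan(\theta/2)$ and $T=\tan(\tau/2)$, and factor
$$(1+x^2)\frac{\chi(z-1,R_\theta)}{\chi(z-1,I)}=1+\frac{2l_2}{P+l_1}x+\frac{P-l_1}{P+l_1}x^2=(1-u_1x)(1-u_2x).$$
The coefficients are holomorphic for $|z|>r$, including $z=\infty$. In that region the quadratic has no zero in $[-T,T]$, so $1-T^2u_j^2\notin(-\infty,0]$. Using principal square roots, define
$$h(z)=\tfrac12\sum_{j=1}^2\big(1-T^2u_j^2\big)^{-1/2}.$$
This function has positive real part. It is holomorphic because it is symmetric in $u_1,u_2$.

At $z=1$, the polynomial $\chi$ equals $\det K$ for every $\theta$. It is also monic of degree $N$ for every $\theta$. Hence the quadratic is $1+x^2$ at both $z=1$ and $z=\infty$, and
$$h(1)=h(\infty)=c_0:=\cos(\tau/2).$$
At $z_*=1+s_*$, with $s_*$ from Appendix A, equations (7) and (8) give
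$$l_1^2+l_2^2-P^2=\|L\|^2-2\det L\ge0 .$$
Thus $u_1,u_2$ are real there, and $h(z_*)\ge1$.

As a function of $t=r/z$, the ratio $(h-c_0)/(h+c_0)$ maps the unit disc into itself and vanishes at $t=0$ and $t=r$. Write $r=2m/(1+m^2)$ with $0<m<1$. Applying the Schwarz lemma for both zeros, at the point $t_*=r/z_*\in(0,r)$, gives
$$\tan^2\frac\tau4=\frac{1-c_0}{1+c_0}\le\frac{t_*(r-t_*)}{1-rt_*}\le m^2 .$$
The last inequality is equivalent to $(t_*-m)^2\ge0$. Hence $m\ge\tan(\tau/4)$, which gives $r\ge\sin(\tau/2)$.

For attainment, let $r=\sin(\tau/2)$ and identify $y_{1:2}$ with a complex number. Under (6), the insertion and roll eigenvalues are zero. The others are the roots of
$$z^2-(1-e^{i\theta})z-r^2e^{i\theta}=0$$
and their conjugates. Substituting $z=ie^{i\theta/2}z'$ gives $z'^2+2\sin(\theta/2)z'+r^2=0$. For $|\theta|\le\tau$, both roots have modulus $r$. ∎
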